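# A State-Independent Number of Probability-Raising Causes Gives Nearly Optimal Recall for Markov Chains with Independent Read-Once or Local Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

The probability-raising causes of an uncertain Markov model change with its parameters, and the number of causes needed for optimal recall can grow with the state space. We show that this growth disappears in a natural class of models once a small loss of recall is accepted.

Consider a Markov chain with $d$ independent parameters of arbitrary unknown marginals. Suppose that the transition probabilities are affine in each parameter and that a run reads each parameter at most once. Then $\big(O(d^3\alpha^{-1}\log(2d/\alpha))\big)^d$ sets of states suffice for the best listed cause to be within $\alpha$ of optimal recall, on average over the parameters. The cause condition holds exactly. The bound does not involve the number of states, the length of runs, the failure probability, or any margin. For $\alpha\le 1/24$, some such chains require $\frac12(d/(142\alpha))^d$ sets.

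Parameters attached to a single, possibly revisited, state are also allowed if they stay in $[\lambda,1-\lambda]$, at the cost of a factor $\tilde O(d\log(1/\lambda))$ in the base. For finite chains of either kind, we give a sampling-based approximation scheme for the best collection of $k$ causes. The main bound fails for dependent parameters and for a parameter read twice. Weaker bounds, which depend on the length of runs, hold for repeated readings and for statewise causes in Markov decision processes.

## 1 Introduction

Model checking determines how likely a stochastic system is to fail. A *probability-raising cause* indicates where the risk arises: it is a set of states whose visit makes failure more likely [Baier et al., 2022, 2024]. Its quality is measured by *recall*, the fraction of failing runs that pass through it.

Oura and Ito [2025] carried this notion over to models with random parameters. They seek a nonredundant collection that contains a recall-optimal cause for most parameter values, and they assemble it from the optimal causes of sampled models. Their Appendix C raises the concern that a model with millions of states may yield too many causes to interpret. Section 5 confirms this concern with a single parameter. We therefore ask whether a good causal explanation must grow with the system, or only with its uncertainty.

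Discretizing the parameter space meets two obstacles. First, a state may raise the failure probability by an arbitrarily small amount, so continuity does not keep it a cause on any fixed neighborhood. Second, a long run may visit many states, each changing status somewhere else. A union bound over those states brings back the size of the system.

We overcome both with a combinatorial lemma. For most parameter values at which a given run contains a probability-raising state, it also contains one that raises the probability throughout a surrounding box. The bound on the exceptions does not depend on the run.

The results, all for independent parameters unless stated otherwise, are as follows.

1. For chains with read-once parameters, or local parameters bounded away from $0$ and $1$, a state-independent number of exact causes achieves nearly optimal average recall (Theorem 1). This includes countably infinite chains.
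2. For finite chains with read-once or local parameters, the best probability of containing a recall-optimal cause among $k$ sets can be attained up to $\varepsilon$, with at most $k$ sets. The sample size is independent of the number of states (Theorem 2).
3. Bounds that depend on the length of runs hold for parameters read boundedly often, and for statewise causes in Markov decision processes (MDPs) with read-once parameters (Theorem 3).
4. The exponent in Theorem 1 is optimal, and none of its three assumptions, independence included, can be dropped (Theorem 4).

## 2 Preliminaries

### 2.1 Uncertain Parametric Markov Chains

A parametric Markov chain $\mathcal M_u=(S,s_0,E,P_u)$ has a finite or countable state set $S$, an initial state $s_0$, and a nonempty set $E\not\ni s_0$ of terminal failure states. For $s\notin E$ and $u\in[0,1]^d$, the row $P_u(s,\cdot)$ is a probability distribution, affine in each coordinate $u_j$ separately. An *uncertain parametric Markov chain* (upMC) adds a distribution $\mathbb P$ on $\mathcal V=(0,1)^d$, available through independent samples.

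Each transition probability is either identically zero or positive on $\mathcal V$. Hence all instances have the same graph, and we assume that every state is reachable from $s_0$. A *failure path* is a finite path from $s_0$ to $E$.

**Definition 1.** A step from $s$ *reads* $u_j$ if $P_u(s,\cdot)$ depends on $u_j$. The parameter $u_j$ is *read-once* if no path has two steps that read it. It is *local* if all steps that read it start at the same state.

**Assumption 1.**

- **(A1)** The coordinates of $u\sim\mathbb P$ are independent.
- **(A2)** Every parameter is read-once or local.
- **(A3)** Every parameter that is not read-once lies in $[\lambda,1-\lambda]$ almost surely, where $0<\lambda\le1/2$.

**Example 1.** A read-once parameter may occur at arbitrarily many states. This happens in a concurrent system, under a fixed deterministic scheduler, if each uncertain command fires at most once. It also happens when each stage of a finite-horizon process has its own parameter. A local parameter may lie on a cycle. In the grid world of Oura and Ito, under a memoryless controller, the hazard probabilities $p_1,p_2$ are local. The slip probability $p_0$ is of neither kind.

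### 2.2 Probability-Raising Causality

**Definition 2** (Baier et al., 2022). A set $C\subseteq S\setminus E$ is a *strict probability-raising (SPR) cause* at $u$ if every $c\in C$ satisfies

- **(M)** $\Pr_u(\neg C\,\mathrm U\,c)>0$, and
- **(S)** $\Pr_u(\Diamond E\mid\neg C\,\mathrm U\,c)>\Pr_u(\Diamond E)$.

Here $\Diamond E$ means that $E$ is reached, and $\neg C\,\mathrm U\,c$ means that $c$ is the first state of $C$ visited. We write "cause" for "SPR cause" and admit the empty set.

Let $x_s(u)$ be the failure probability from $s$, and put
$$X_u=\{c\in S\setminus E: x_c(u)>x_{s_0}(u)\}.$$
The *front* $\mathrm{fr}(Y)$ consists of the states of $Y$ reachable from $s_0$ without passing through another state of $Y$. A path from $s_0$ visits $Y$ exactly when it visits $\mathrm{fr}(Y)$. By the Markov property, $C$ is a cause at $u$ if and only if $C=\mathrm{fr}(C)\subseteq X_u$.

**Definition 3.** Let $\mu_u$ be the law of the failure path conditioned on $\Diamond E$. The *recall* of $Y$ is $\mathrm{rec}_u(Y)=\mu_u\{\rho:\rho\text{ visits }Y\}$.

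The largest recall of a cause is $\mathrm{rec}_u(X_u)$. It is attained by the *canonical cause* $\mathrm{fr}(X_u)$.

## 3 Problem Setting

For a finite collection $\mathcal C$ of sets of states, define the *deficit*
$$\Delta_u(\mathcal C)=\mathrm{rec}_u(X_u)-\max\{\mathrm{rec}_u(C):C\in\mathcal C\text{ is a cause at }u\},$$
with $\max\emptyset=0$. Let $\Delta(\mathcal C)=\int\Delta_u(\mathcal C)\,d\mathbb P(u)$. A listed set earns no credit where it violates Definition 2.

**Problem 1.** Given $\alpha,\beta\in(0,1)$, construct from samples a collection with $\Delta(\mathcal C)\le\alpha$ with probability at least $\beta$. Its size should be bounded independently of $S$.

For $\gamma\ge0$, say that $C$ *serves* $u$ if it is a cause at $u$ and $\mathrm{rec}_u(C)\ge\mathrm{rec}_u(X_u)-\gamma$. Let $R_\gamma(\mathcal C)$ be the probability that some member of $\mathcal C$ serves $u$. Then $R_0$ is the recall-optimal probability of Oura and Ito when all causes compete, that is, when their threshold $\delta$ is zero. If $\emptyset\in\mathcal C$ and $\gamma>0$, Markov's inequality gives $R_\gamma(\mathcal C)\ge1-\Delta(\mathcal C)/\gamma$.

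**Problem 2.** Given $k\ge1$, $\gamma\ge0$ and $\varepsilon,\beta\in(0,1)$, construct $\mathcal C$ with $|\mathcal C|\le k$ such that, with probability at least $\beta$:

- **(C1)** $R_\gamma(\mathcal C)\ge R_\gamma(\mathcal C')-\varepsilon$ for every $\mathcal C'$ with $|\mathcal C'|\le k$.
- **(C2)** $R_\gamma(\mathcal C)>R_\gamma(\mathcal C')$ for every $\mathcal C'\subsetneq\mathcal C$.

## 4 State-Independent Causal Identification

Sections 4.1 and 4.2 solve the two problems. Section 4.3 treats larger model classes, and Section 4.4 gives lower bounds. All proofs are in Appendix A.

### 4.1 PAC Guarantees for Cell Causes

For $W\subseteq\mathcal V$, write $Y_W=\bigcap_{v\in W}X_v$, with $Y_\emptyset=S\setminus E$.

**Algorithm 1** (input: a upMC and $N\ge2$).

1. Sample $N$ parameter vectors, and sort their values in each coordinate, keeping repetitions.
2. Let $\Gamma$ be the product of the $d$ sorted lists. Compute $X_v$ for every $v\in\Gamma$.
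3. A *cell* is a product of $d$ closed intervals, each between consecutive entries of the corresponding list. For each cell, with corner set $W$, list $\mathrm{fr}(Y_W)$.
4. Return the collection $\mathcal C_N$ consisting of these sets and $\emptyset$.

Put $\Lambda=2$ if all parameters are read-once, and $\Lambda=25d\ln(1/\lambda)$ otherwise.

**Theorem 1.** *Under Assumption 1, each set listed in step 3 is a cause at every point of its cell. Moreover, $|\mathcal C_N|\le N^d$ and*
$$\mathbb E\,\Delta(\mathcal C_N)\le\frac{9\Lambda d^3\log_2(2N+2)}{N+1}.\tag{1}$$
*Consequently, for some $N=O\big(\frac{\Lambda d^3}{\alpha}\log\frac{\Lambda d}{\alpha}\big)$, a collection of at most $N^d$ sets has deficit at most $\alpha$. For this $N$, the union of $\lceil\log_2\frac1{1-\beta}\rceil$ independent outputs solves Problem 1.*

**Remark 1** (Proof idea). Along a coordinate line, a state changes status at most once, although the direction of change varies with the state and the line. Fix a failure path. Call a grid point *fragile* if some state of the path is raising there, but none is raising on its whole neighborhood.

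We repeatedly remove the outermost fragile points of every line. If a point survived many rounds, then the fragile points at which one of its states is raising would double in number with each round undone. The grid has too few points for that. So there are few fragile points, however long the path is.

### 4.2 Nearly Best Collections of a Given Size

A particular model may need far fewer causes than Theorem 1 allows. To exploit this, we intersect over arbitrary subsets of the grid.

**Algorithm 2** (input: a finite upMC and $k,\gamma,\varepsilon,\beta$).

1. Put $N=\lceil16kd/\varepsilon\rceil$ and $b=\lceil\log_2\frac2{1-\beta}\rceil$. Draw $b$ independent grids as in Algorithm 1.
2. Let $\mathcal K$ consist of all sets $\mathrm{fr}(Y_W)$, where $W$ is a subset of one of the grids.
3. Draw $N'=\big\lceil8\varepsilon^{-2}\big(k\ln|\mathcal K|+\ln\frac4{1-\beta}\big)\big\rceil$ fresh samples.
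4. Among the subcollections of $\mathcal K$ with at most $k$ members that serve the most fresh samples, return a smallest one.

**Theorem 2.** *For a finite upMC satisfying (A1) and (A2), Algorithm 2 solves Problem 2. On the same event of probability at least $\beta$, the fraction of fresh samples served is within $\varepsilon/4$ of $R_\gamma(\mathcal C)$. The total sample size is bounded in terms of $d,k,\varepsilon,\beta$ alone.*

The theorem includes exact recall optimality, $\gamma=0$. For fixed $d,k,\varepsilon,\beta$, the algorithm takes $O(|S|^3)$ arithmetic operations (Appendix B).

### 4.3 Repeated Readings and Nondeterminism

In a parametric MDP, each enabled state–action pair has a row as in Section 2.1. A step reads $u_j$ if its row depends on $u_j$. Policies may use history and randomization.

For an MDP, let $X_u$ consist of the states $c$ for which $\{c\}$ satisfies (S) under every policy that reaches $c$ with positive probability. Call $C$ a *statewise cause* if $C=\mathrm{fr}(C)\subseteq X_u$. These are the objects computed by the algorithm of Oura and Ito. We do not assert that they satisfy the set-level condition (S) under every policy.

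Let $\Delta^\pi$ be the deficit defined with statewise causes and with recall under the policy $\pi$. For $\gamma=0$, say that $C$ serves $u$ if it is a statewise cause and meets every failure path that meets $X_u$. This is the event counted by Oura and Ito.

**Theorem 3.** *Assume (A1), and suppose that every failure path visits at most $H$ distinct states.*

*(i) Consider a upMC in which every path reads each parameter at most $r$ times, where $r\ge1$. In step 3 of Algorithm 1, let $W$ be the whole cell. Then*
$$\mathbb E\,\Delta(\mathcal C_N)\le\frac{4dH(r+1)^{d+1}}{N+1}.$$

*(ii) Consider a finite MDP with read-once parameters. For every fixed policy $\pi$ with positive failure probability, Algorithm 1 gives*
$$\mathbb E\,\Delta^\pi(\mathcal C_N)\le\frac{(4H+2)d}{N+1}.$$
*For such MDPs, Theorem 2 also holds with $\gamma=0$, without dependence on $H$.*

### 4.4 Lower Bounds

**Theorem 4.** *(i) For every $d\ge1$ and $0<\alpha\le1/24$, there is a finite upMC with $d$ independent, uniformly distributed, read-once parameters for which*
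$$\Delta(\mathcal C)\le\alpha\quad\Longrightarrow\quad|\mathcal C|\ge\frac12\Big(\frac d{142\,\alpha}\Big)^d.$$

*(ii) For every $h\ge1$, each of the following classes contains a model with $O(h)$ states on which every collection of at most $h/2$ sets has deficit at least $1/3$:*

- *(a) upMCs with one parameter, read at most twice per path;*
- *(b) upMCs with two dependent read-once parameters;*
- *(c) upMCs with one local parameter and $\lambda=10^{-4h}$;*
- *(d) MDPs with one read-once parameter and $H=O(1)$, if the recall gap of each cause at each $u$ is measured under its worst policy.*

For read-once parameters and $\alpha\le10^{-3}$, the logarithm of the worst-case collection size is therefore $\Theta(d\log(d/\alpha))$. For fixed $d$, the size is $\alpha^{-d}$ up to logarithmic factors.

## 5 Example

### 5.1 Setup

The following construction is also used for Theorem 4. Consider a function
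$$g(u)=\pm\tfrac12\prod_l(u_{j_l}-t_l),\qquad t_l\in[0,1].$$
A *test* for $g$ processes the factors in order. For each factor it tosses $0/1$ coins of biases $u_{j_l}$ and $t_l$ and takes their difference. It stores only the running product $p\in\{-1,0,1\}$ of these differences. Finally it fails with probability $(1\pm p)/2$, and otherwise enters an absorbing safe state. Its failure probability is $\frac12+g(u)$.

A *route* for $g_1,\dots,g_h$ has states $b_1,c_1,\dots,b_h,c_h,b_{h+1}$. We call the $c_i$ *checkpoints*. Fix a small $\eta>0$.

- From $b_i$, enter a test for $-g_i$ with probability $\eta/(1+\eta)$, and otherwise move to $c_i$.
- From $c_i$, enter a test for $g_i$ with probability $\eta$, and otherwise move to $b_{i+1}$.
- From $b_{h+1}$, fail or become safe with probability $1/2$ each.

The initial state chooses uniformly among finitely many routes of length $h$. Backward induction gives
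$$x_{s_0}=x_{b_i}=\tfrac12,\qquad x_{c_i}=\tfrac12+\eta g_i.$$
Thus $c_i\in X_u$ exactly when $g_i(u)>0$.

Let $\phi(Y)$ be the fraction of routes with a checkpoint in $Y$. On every route, a test is entered with the same probability $q\le2h\eta$. For $Y\subseteq X_u$, the recall is $(1-q)\phi(Y)$ plus a term in $[0,2q]$. Hence
$$|\mathrm{rec}_u(Y)-\phi(Y)|\le4h\eta.\tag{2}$$

For the example, let $d=h=1$ and let $u$ be uniform on $(0,1)$. Take the $2m$ routes with $g=\pm\frac12(u-t)$, where $t$ ranges over $\Theta_m=\{(i-\frac12)/m:1\le i\le m\}$.

### 5.2 Results

Almost surely $\phi(X_u)=1/2$. The canonical cause at $u$ contains all raising checkpoints, so it stops being a cause as soon as the parameter crosses a threshold. Thus exact recall optimality needs $\Omega(m)$ sets.

With $\delta=0$, the algorithm of Oura and Ito selects among the canonical causes of $N$ samples. Its output contains a cause with probability at most $N/m$.

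In a cell $[a,b]$, Algorithm 1 loses only the checkpoints with $t\in[a,b]$. This costs at most $(b-a+1/m)/2$ in $\phi$. A fresh parameter lies outside all cells with probability $2/(N+1)$. Otherwise its cell has expected length $2/(N+2)$. By (2),
$$\mathbb E\,\Delta(\mathcal C_N)\le\frac2{N+1}+\frac1{2m}+8\eta.$$

For $N=100$, $m=10^6$ and $\eta=10^{-6}$, sampled canonical causes have deficit above $0.499$. Cell causes have expected deficit below $0.02$.

The example also shows why a certificate must account for selection. At confidence $0.99$, the bound $(1-\beta)^{1/N}$ used by Oura and Ito is about $0.95$, while the recall-optimal probability of their output is at most $10^{-4}$. That bound applies to a collection fixed before sampling.

## 6 Related Works

### 6.1 Verification under Parameter Uncertainty

Scenario methods certify properties of uncertain models with sample sizes independent of the state space [Campi and Garatti, 2008; Badings et al., 2022]. Chi et al. [2026] study PAC approximation for parametric Markov models. Our problem additionally requires choosing sets of states whose members satisfy strict inequalities simultaneously.

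Several of our ingredients are established ideas:

- Linear-fractional dependence on one parameter is familiar from sensitivity analysis [Castillo et al., 1997].
- Checking a box through its corners underlies parameter lifting [Quatmann et al., 2016].
- Lemma 3 is a one-row form of entrywise perturbation bounds [O'Cinneide, 1993].
- The sum in Lemma 5(a) is the normalizing sum of Shtarkov [1987].
- Our use of exchangeability follows leave-one-out arguments such as that of Haussler et al. [1994].

Geometric cuttings [Chazelle and Friedman, 1990] give a bounded number of cells, each crossed by a small fraction of given hyperplanes. This resembles the case of one candidate state per run. The new ingredient here is Lemma 2, which treats arbitrarily many states on a run without paying for their number.

### 6.2 Causal Analysis of Stochastic Systems

Kleinberg and Mishra [2009] studied probability raising in Markov chains. Baier et al. [2022, 2024] developed SPR causes, recall and canonical causes for known MDPs. Other recent work concerns causal abstractions [Schmidt et al., 2026] and counterfactuals under model uncertainty [Lally et al., 2026].

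The closest work is that of Oura and Ito [2025], from which we take the goal of an exhaustive and nonredundant collection. They give no state-independent bound on the size needed for a prescribed coverage. Their baseline NA2 lists the canonical causes at the vertices of the parameter region. Algorithm 1 instead intersects the raising sets at the corners of each cell, and only then takes the front.

## 7 Conclusion

Under Assumption 1, the number of exact causes needed for nearly optimal average recall is governed by the uncertainty and not by the size of the chain. For read-once parameters, the upper and lower bounds differ by a factor $O(d^2\log(d/\alpha))$ in the base, and we do not know which is closer to the truth. We have not treated positive thresholds $\delta$ or the set-level SPR condition in MDPs.

# Supplementary Material

## A Derivation of Main Theorems

### A.1 Fragile Points of a Grid

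Let $Q=\{1,\dots,M\}^d$. A *$j$-line* is obtained by fixing all coordinates except the $j$-th. We use three properties of subsets of $Q$.

- A set is *axis-convex* if it meets every line in an interval.
- A set is *one-sided* if it meets every line in an initial or a final segment. Empty and full segments are allowed, and the side may depend on the line.
- A set is *$K$-thin* if it is a union $A_1\cup\dots\cup A_d$ in which $A_j$ has at most $K$ points on every $j$-line.

A $K$-thin set has at most $dKM^{d-1}$ points. Its subsets are $K$-thin, and a union of $H$ such sets is $HK$-thin.

Put $B(z)=\{z'\in Q:\|z'-z\|_\infty\le1\}$ and $\partial G=\{z\in G:B(z)\not\subseteq G\}$.

**Lemma 1.** *If $G$ is axis-convex, then $\partial G$ is $2$-thin.*

*Proof.* Let $G^j$ consist of those $z$ for which $G$ contains every point of $B(z)$ that agrees with $z$ in coordinates $j+1,\dots,d$. Then $G=G^0\supseteq\dots\supseteq G^d$, and $\partial G=\bigcup_j(G^{j-1}\setminus G^j)$.

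On a $j$-line, $G^{j-1}$ is an intersection of translated traces of $G$ on parallel lines. It is therefore an interval. Any point of this interval other than its endpoints has both $j$-neighbors in $G^{j-1}$, and so belongs to $G^j$. ∎

**Lemma 2.** *Let $\mathcal G$ be any family of one-sided sets. Let $A$ consist of the points $z$ that lie in some member of $\mathcal G$, while $B(z)$ is contained in no member. Then $A$ is $8d^2\log_2(2M)$-thin.*

*Proof.* Put $A^0=A$. Given $A^t$, consider all directions $j$ and all $j$-lines simultaneously. On each line, mark the first $4d$ and the last $4d$ points of $A^t$, or all of them if there are fewer, and add them to $A_j$. Let $A^{t+1}$ be the set of unmarked points of $A^t$.

Let $T=\lfloor d\log_2M\rfloor+1$. After $T$ rounds, $A_j$ has at most $8dT\le8d^2\log_2(2M)$ points on each $j$-line. It suffices to show that $A^T=\emptyset$.

Suppose $z\in A^T$. Choose $G\in\mathcal G$ containing $z$, and put $Z_t=A^t\cap G$. By the definition of $A$, we have $Z_t\subseteq\partial G$. Fix $1\le t\le T$. By Lemma 1, $Z_t$ is $2$-thin, so for some $j$ it meets at least $|Z_t|/(2d)$ different $j$-lines.

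On each of these lines, choose a point of $Z_t$. It was not marked, so it has at least $4d$ points of $A^{t-1}$ on each side. As $G$ is one-sided, it contains one of these two sides entirely. The line therefore contains at least $4d$ points of $Z_{t-1}$.

Distinct $j$-lines are disjoint, so $|Z_{t-1}|\ge2|Z_t|$. Hence $|Z_0|\ge2^T>M^d$, a contradiction. ∎

### A.2 Dependence on One Parameter

Consider a chain with a terminal target set, and a state $t$ outside the target. Let $p_s$ be the probability, from $s$, of reaching the target without visiting $t$. Let $q_s$ be the probability of visiting $t$. In particular, $p_t=0$ and $q_t=1$. These numbers do not depend on the row of $t$. The probabilities $x_s$ of reaching the target satisfy
$$x_s=p_s+q_sx_t,\qquad x_t=\frac{\sum_sP(t,s)\,p_s}{\sum_sP(t,s)(1-q_s)}.\tag{3}$$
The second formula holds when its numerator is positive. Its denominator is then positive too, because $p_s\le1-q_s$. If the numerator is zero, the target is unreachable from $t$, and $x_t=0$.

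**Lemma 3.** *Suppose two chains differ in one row only, and corresponding entries agree within a factor $e^\tau$. Then their probabilities of reaching the target agree within a factor $e^{2\tau}$.*

*Proof.* The numerator and the denominator in (3) are nonnegative combinations of the entries of that row. Also $p_s,q_s\ge0$. ∎

**Lemma 4.** *Under (A2), each function $x_c-x_{s_0}$ is monotone on every coordinate line of $\mathcal V$. Consequently, if $c\in X_v$ at every corner $v$ of an axis-parallel box in $\mathcal V$, then $c\in X_u$ throughout the box.*

*Proof.* If $u_j$ is read-once, every path probability is affine in $u_j$, and hence so is every $x_s$.

Suppose $u_j$ is local at $t$. By (3), $x_t$ is either zero or a ratio of affine functions of $u_j$ with positive denominator. It is therefore monotone. Moreover, $x_c-x_{s_0}$ is an affine function of $x_t$ whose coefficients do not depend on $u_j$.

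The last assertion follows by filling the box one coordinate at a time. ∎

For $u\in\mathcal V$, define $\bar u$ by leaving read-once coordinates unchanged. In every other coordinate, round $\ln\frac{u_j}{1-u_j}$ to a nearest multiple of $1/(3d)$, with a fixed rule for ties.

**Lemma 5.** *(a) Suppose every path reads $u_j$ at most $r$ times. Then every line $\ell\subseteq\mathcal V$ in direction $j$ satisfies $\sum_\rho\sup_{u\in\ell}\mu_u(\rho)\le r+1$.*

*(b) Under (A2), all fixed sets $X,Y\subseteq S\setminus E$ satisfy*
$$\mu_u(\text{visit }X,\text{ avoid }Y)\le e\,\mu_{\bar u}(\text{visit }X,\text{ avoid }Y).$$

*Proof.* (a) Along $\ell$, the probability of a reading step is a nonnegative combination of $u_j$ and $1-u_j$. Multiplying by powers of $u_j+(1-u_j)$ gives
$$\Pr\nolimits_u(\rho)=\sum_{i=0}^r w_i(\rho)\,u_j^i(1-u_j)^{r-i},\qquad w_i(\rho)\ge0.$$
Each $w_i$ has finite total mass on failure paths. Thus $\mu_u$ is a convex combination of the normalized nonzero $w_i$. These are at most $r+1$ fixed probability measures, and their sum dominates $\mu_u$.

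(b) Round one local coordinate at a time. Its log-odds move by at most $\tau=1/(6d)$. Hence $u_j$, $1-u_j$ and all entries of the affected row change within a factor $e^\tau$.

Add one bit to the state, recording whether $X$ has been visited, and make the states over $Y$ absorbing. The unconditional probability of failing after visiting $X$ and avoiding $Y$ is a reachability probability in this chain. At most two of its rows change, so Lemma 3 gives a factor $e^{4\tau}$. The failure probability changes within a factor $e^{2\tau}$. Over at most $d$ coordinates, the total factor is at most $e^{6\tau d}=e$. ∎

### A.3 Derivation of Theorem 1

Lemma 4 shows that intersecting over the corners of a cell is the same as intersecting over the whole cell. This proves the first assertion. Also $|\mathcal C_N|\le(N-1)^d+1\le N^d$.

**The enlarged grid.** Draw a fresh parameter $u$, and put $M=N+1$. In each coordinate, sort the $N$ sampled values together with $u_j$, breaking ties uniformly at random. For $z\in Q$, let $v_z$ be the vector whose $j$-th coordinate has rank $z_j$. By (A1) and exchangeability, conditionally on the sorted lists, the rank vector of $u$ is uniform on $Q$.

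Call $z$ *inner* if $1<z_j<M$ for all $j$. At most a fraction $2d/M$ of the points are not inner. For inner $z$, let $D_z$ be the box with corners $v_{z+\sigma}$, $\sigma\in\{-1,1\}^d$, and put $Y_z=\bigcap_{v\in D_z}X_v$.

If $u$ has inner rank vector $z$, then $D_z$ is a cell of the original sample and contains $u=v_z$. The algorithm lists $\mathrm{fr}(Y_z)$, which is a cause at $u$. Thus $\Delta_u(\mathcal C_N)$ is at most the $\mu_{v_z}$-probability of visiting $X_{v_z}$ and avoiding $Y_z$.

For a failure path $\rho$, let $A(\rho)$ be the set of inner $z$ for which $\rho$ visits $X_{v_z}$ and avoids $Y_z$. Conditionally on the sorted lists,
$$\mathbb E\,\Delta_u(\mathcal C_N)\le\frac{2d}M+\frac1{M^d}\sum_{z\in Q}\mu_{v_z}\{\rho:z\in A(\rho)\}.\tag{4}$$

**Summing along lines.** Suppose every $A(\rho)$ is $K$-thin, with parts $A_j(\rho)$. Let $\nu_z$ be measures on failure paths such that $\sum_\rho\max_{z\in\ell}\nu_z(\rho)\le\kappa$ for every line $\ell$ of $Q$. Then
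$$\sum_z\nu_z\{\rho:z\in A(\rho)\}\le\sum_{j=1}^d\ \sum_{j\text{-lines }\ell}\ \sum_\rho\ \sum_{z\in\ell\cap A_j(\rho)}\nu_z(\rho)\le dM^{d-1}K\kappa.\tag{5}$$

**The value of $K$.** For $c\notin E$, the set $G_c=\{z:c\in X_{v_z}\}$ is one-sided by Lemma 4. For inner $z$, the same lemma shows that $c\in Y_z$ exactly when $B(z)\subseteq G_c$. Apply Lemma 2 to the sets $G_c$ of the nonterminal states on $\rho$. This gives $K=8d^2\log_2(2M)$ for every $\rho$.

**The value of $\kappa$.** If all parameters are read-once, take $\nu_z=\mu_{v_z}$. Lemma 5(a) gives $\kappa=2=\Lambda$.

Otherwise, take $\nu_z=e\,\mu_{\bar v_z}$. By Lemma 5(b), replacing $\mu_{v_z}$ by $\nu_z$ does not decrease the sum in (4). Along a read-once direction, only that coordinate of $\bar v_z$ varies, so the line sum is at most $2e$. Along any other direction, (A3) implies that $\bar v_z$ takes at most $6d\ln(1/\lambda)+2$ values. Since $\lambda\le1/2$, every line sum is at most
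$$e\big(6d\ln(1/\lambda)+2\big)\le25d\ln(1/\lambda)=\Lambda.$$

In both cases, (4) and (5) give
$$\mathbb E\,\Delta(\mathcal C_N)\le\frac{2d+8\Lambda d^3\log_2(2M)}M,$$
which implies (1).

Finally, choose $N$ so that the right side of (1) is at most $\alpha/2$. By Markov's inequality, one output has deficit at most $\alpha$ with probability at least $1/2$. Taking a union cannot increase the deficit, so independent repetition gives confidence $\beta$. ∎

### A.4 Derivation of Theorem 2

Fix a collection $\mathcal C^*$ of at most $k$ sets that maximizes $R_\gamma$. For one sampled grid $\Gamma$ and $C\in\mathcal C^*$, put
$$W=\{v\in\Gamma:C\subseteq X_v\},\qquad C'=\mathrm{fr}(Y_W).$$
Then $C'\in\mathcal K$ and $C\subseteq Y_W$.

Form the enlarged grid with a fresh parameter $u$, whose rank vector is $z$. The set $G=\bigcap_{c\in C}G_c$ is axis-convex. By Lemma 1, the probability that $z$ is not inner or lies in $\partial G$ is at most $4d/(N+1)$.

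Outside this event, suppose that $C$ serves $u$. Then $z\in G\setminus\partial G$, so all corners of $D_z$ belong to $W$. Lemma 4 gives
$$C\subseteq Y_W\subseteq Y_z\subseteq X_u.$$
Hence $C'$ is a cause at $u$ and meets every failure path that meets $C$. In particular, it serves $u$.

Consider the $\mathbb P$-measure of the parameters served by $\mathcal C^*$ but by none of the sets $C'$. Its expectation is at most $4kd/(N+1)\le\varepsilon/4$, so it is at most $\varepsilon/2$ with probability at least $1/2$. Over $b$ grids, except with probability $(1-\beta)/2$, some subcollection of $\mathcal K$ with at most $k$ members has $R_\gamma\ge R_\gamma(\mathcal C^*)-\varepsilon/2$.

Now condition on $\mathcal K$. It has at most $|\mathcal K|^k$ nonempty subcollections with at most $k$ members. By Hoeffding's inequality, all their empirical frequencies are within $\varepsilon/4$ of their true values, except with probability
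$$2|\mathcal K|^ke^{-N'\varepsilon^2/8}\le(1-\beta)/2.$$
This proves (C1) and the stated certificate.

Every proper subcollection of the output misses a fresh sample that the output serves. There are finitely many events of the form "served by one subcollection but not by another". Almost surely, no sample lies in such an event of probability zero. This proves (C2).

The bound on the sample size follows from $|\mathcal K|\le b\,2^{N^d}$. ∎

### A.5 Derivation of Theorem 3

**(i)** Inequality (4) still holds, because the algorithm now lists $\mathrm{fr}(Y_z)$ by definition. Lemma 5(a) gives $\kappa=r+1$ for $\nu_z=\mu_{v_z}$. It remains to bound $K$.

The *Bernstein coefficients* on $[a,b]$ of a polynomial $p$ of degree at most $r$ are the coefficients of $p((1-y)a+yb)$ in the basis $\binom ri y^i(1-y)^{r-i}$. We use the following form of the classical one-circle test.

> If $p$ is positive somewhere on $[a,b]$ and has a nonpositive Bernstein coefficient there, then $a<b$ and some complex root of $p$ has real part in $[a,b]$.

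If $a=b$, all coefficients equal $p(a)$. Suppose instead that all roots have real part outside $[a,b]$. Up to sign, each real linear factor then has positive coefficients. A quadratic factor $(x-\xi)^2+\omega^2$ has the positive coefficients
$$(a-\xi)^2+\omega^2,\qquad(a-\xi)(b-\xi)+\omega^2,\qquad(b-\xi)^2+\omega^2.$$
Products and degree elevation preserve positivity, and the overall sign is positive. This proves the test.

Fix a state $c$, and let $g=x_c-x_{s_0}$. Expanding path probabilities as in Lemma 5(a), in all coordinates, shows that $g$ is a polynomial of degree at most $r$ in each variable.

For inner $z$, expand $g$ in the Bernstein basis of the first $j$ sides of $D_z$, and fix the other variables at $v_z$. Let $G^j$ be the set of inner $z$ for which all $(r+1)^j$ coefficients are positive. Membership in $G^0$ means $c\in X_{v_z}$. Membership in $G^d$ implies $c\in Y_z$.

On a $j$-line, the coefficients defining $G^{j-1}$ are $(r+1)^{j-1}$ fixed polynomials in $u_j$. If $z\in G^{j-1}\setminus G^j$, the test applies to one of them. So the $j$-th side of $D_z$ is nondegenerate and contains the real part of a root of one of the nonzero polynomials.

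A real number lies in at most four nondegenerate sides along the line, because sides whose indices have equal parity have disjoint interiors. Therefore $G^0\setminus G^d$ is $4r(r+1)^{d-1}$-thin.

Taking the union over the states of a failure path gives $K=4Hr(r+1)^{d-1}$. By (4) and (5),
$$\mathbb E\,\Delta(\mathcal C_N)\le\frac{2d+4dHr(r+1)^d}{N+1}\le\frac{4dH(r+1)^{d+1}}{N+1}.$$

**(ii)** Fix a state $c$. For a policy $\pi$ and a policy $\sigma$ starting at $c$, put
$$p^\pi=\Pr\nolimits^\pi_u(\Diamond c),\qquad q^\pi=\Pr\nolimits^\pi_u(\neg\Diamond c\wedge\Diamond E),\qquad x^\sigma=\Pr\nolimits^\sigma_{u,c}(\Diamond E).$$
Condition (S) for $\{c\}$ under $\pi$ reads $y(1-p^\pi)>q^\pi$, where $y=\Pr^\pi_u(\Diamond E\mid\Diamond c)$. The number $y$ is an average of values $x^\sigma$. Conversely, any $\sigma$ can be followed after the first visit to $c$ without changing $p^\pi$ or $q^\pi$. Hence $c\in X_u$ exactly when
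$$x^\sigma(1-p^\pi)-q^\pi>0\quad\text{for all }\sigma\text{ and all }\pi\text{ with }p^\pi>0.\tag{6}$$

Whether $p^\pi>0$ does not depend on $u\in\mathcal V$. Each of $p^\pi,q^\pi,x^\sigma$ is affine in $u_j$. Moreover, $p^\pi$ and $x^\sigma$ cannot both depend on $u_j$, since some path through $c$ would then read it twice. Every inequality in (6) is thus affine in $u_j$. It follows that $\{u:c\in X_u\}$ meets each coordinate line in an interval.

This yields the corner property of Lemma 4 and makes every $G_c$ axis-convex. By Lemma 1, the set $A(\rho)\subseteq\bigcup_{c\in\rho\setminus E}\partial G_c$ is $2H$-thin. A fixed policy multiplies path probabilities by factors independent of $u$, so the proof of Lemma 5(a) gives $\kappa=2$. Now (4) and (5) give the bound $(2d+4dH)/(N+1)$.

Appendix A.4 used only three facts about the model: axis-convexity, the corner property, and that $\mathrm{fr}(Y)$ serves $u$ whenever $C$ serves $u$ and $C\subseteq Y\subseteq X_u$. All three hold here. ∎

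### A.6 Derivation of Theorem 4

**(i)** Let $u$ be uniform on $(0,\frac12)^d$. Choose an even $m\ge d/\alpha$, and put $\eta=\alpha/8$. In the construction of Section 5.1, take routes of length one for all functions
$$g=\pm\tfrac12\prod_{j=1}^d(u_j-t_j),\qquad t\in\Theta_m^d.$$
A run enters at most one test, so all parameters are read-once. We ignore the null set on which a coordinate equals a threshold. Then $\phi(X_u)=1/2$.

For two parameter vectors $u,v$, let $\theta_j\le1/2$ be the fraction of thresholds between $u_j$ and $v_j$. Counting the vectors $t$ for which the two products have the same sign gives
$$\phi(X_u\cap X_v)=\tfrac14\Big(1+\prod_j(1-2\theta_j)\Big).$$

Suppose $\phi(C)\ge\frac12-3\alpha$ and $C$ is a cause at both $u$ and $v$. Then
$$e^{-2\sum_j\theta_j}\ge\prod_j(1-2\theta_j)\ge1-12\alpha\ge e^{-24\alpha}.$$
Hence $\|u-v\|_1\le\sum_j\theta_j+d/m\le13\alpha$. The parameters at which $C$ is a cause thus lie in an $\ell_1$-ball of radius $13\alpha$. This ball has probability at most
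$$\frac{2^d(26\alpha)^d}{d!}\le\Big(\frac{142\,\alpha}d\Big)^d.$$

If $\Delta(\mathcal C)\le\alpha$, then $\Delta_u(\mathcal C)\le2\alpha$ with probability at least $1/2$. By (2), each such $u$ has a listed cause with $\phi(C)\ge\frac12-3\alpha$. A union bound proves the claim.

**(ii)(a)** Let $u$ be uniform on $(0,1)$. Take one route of length $h$, with
$$g_i=-\tfrac12\big(u-\tfrac{i-1}h\big)\big(u-\tfrac ih\big).$$
Checkpoint $c_i$ is raising exactly on the $i$-th open interval of length $1/h$. With at most $h/2$ listed sets, there is probability at least $1/2$ that no listed cause contains a checkpoint. By (2), the deficit at almost every such parameter is at least $1-8h\eta$. Choose $\eta\le1/(24h)$.

**(b)** In the preceding model, let the two factors read separate parameters $u_1,u_2$, with $u_1=u_2$ almost surely.

**(c)** Put $w_i=10^{-4i}$, and let $u$ be uniform on $\{w_1,\dots,w_h\}$. The state $s_0$ has the following transitions:

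- with probability $u$, to a state that fails or becomes safe with probability $1/2$ each;
- with probability $(1-u)w_h$, to $E$;
- with probability $100(1-u)w_i$, to $c_i$, for $1\le i\le h$;
- with the remaining probability, to itself.

The state $c_i$ returns to $s_0$ with probability $1-\eta$, fails with probability $\eta a_i$, and otherwise becomes safe. Thus $c_i\in X_u$ exactly when $a_i>x_{s_0}(u)$.

As $\eta\to0$, the value $x_{s_0}(u)$ tends to
$$y(u)=\frac{u/2+(1-u)w_h}{u+(1-u)w_h}>\frac12,$$
which is strictly decreasing in $u$. Choose $a_i\in(y(w_i),y(w_{i+1}))$. For small $\eta$, this gives $X_{w_l}=\{c_l,\dots,c_h\}$.

At $u=w_l$, in the limit $\eta\to0$, the loop is left from $s_0$ with a probability in $[u,2u]$. So the probability of never visiting $c_l$ is at most $2u/(100u(1-u))<0.03$. The probability of visiting some $c_i$ with $i>l$ is at most $100\sum_{i>l}w_i/w_l<0.02$. Conditioning on failure at most doubles these numbers.

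For small $\eta$, every cause without $c_l$ therefore has recall gap at least $2/3$ at $w_l$. A cause at $w_l$ that contains $c_l$ has $l$ as its smallest index. So each listed set avoids this gap at no more than one of the $h$ parameter values.

**(d)** Let $u$ be uniform on $(0,1)$. Take $h$ routes of length two, the $i$-th with the functions $\frac12(u-i/h)$ and $-\frac12(u-i/h)$. Let an action at $s_0$ select the route. The failure probability is $1/2$ under every policy and there are no later choices, so the causes are the same as in the chain.

A set with a checkpoint on every route is a cause on at most one of the intervals $((i-1)/h,i/h)$. With at most $h/2$ listed sets, there is thus probability at least $1/2$ that every listed cause misses the checkpoints of some route. Under the policy selecting that route, (2) gives a recall gap of at least $1-16\eta$. Choose $\eta\le1/48$. ∎

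## B Computational Complexity

Let the chain have $n$ states, and count arithmetic operations after $P_u$ has been evaluated. Computing $X_u$ or a recall requires a graph search and at most two linear systems, and costs $O(n^3)$. Computing a front costs $O(n^2)$.

Apart from sorting, Algorithm 1 therefore costs $O\big(N^d(n^3+2^dn)\big)$. It draws only $N$ parameter vectors, since independence allows their coordinates to be recombined.

Algorithm 2 evaluates at most $b\,2^{N^d}$ candidates on $N'$ samples, and then searches through at most $|\mathcal K|^k+1$ subcollections. Its cost is $f(d,k,\varepsilon,\beta)\,n^3$, where $f$ is exponential in $kN^d$. For MDPs, $X_u$ is computable in polynomial time by the singleton test of Baier et al. [2022], and the serving condition is a graph reachability test.
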